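# Optimal Feature Selection with Bounded Memory via One-Sample Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a few of $d$ features are relevant and the rest are independent noise. For every fixed joint law of the label and the relevant features, we determine, up to powers of $\log d$, how many observations are needed to find those features with $b$ bits of memory. The answer is the reciprocal of a one-sample quantity: the best probability that a list of $b$ features, chosen from a single observation, contains an informative group. A one-pass screening algorithm attains it. The lower bound needs no regularity assumption, loses no logarithm, and covers interactive protocols that send $b$ bits per observation. As a consequence, finding two Gaussian features with fixed correlation $\rho$ takes $\tilde\Theta((d/b)^{2/(1+|\rho|)})$ observations, against $\tilde\Theta((d/b)^2)$ for binary features. We also obtain the exact exponent for every planted Gaussian covariance and for sparse regression with heavy-tailed covariates.

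## 1 Introduction

We study *feature selection under memory and communication limits*. A learner reads high-dimensional observations, can retain only a small part of each, and must identify the few features that matter. How much extra data does this restriction cost? The question goes back to [17] and has since been studied one model at a time, for example in [5, 6, 9, 18].

Consider a monitor that reads $d$ sensors, two of which have correlation $1/2$. With polylogarithmic memory it can test the pairs in turn, using about $d^2$ readings. For binary sensors this is optimal. For Gaussian sensors it can test only those pairs that have just been unusually large together, and about $d^{4/3}$ readings suffice. The two problems have the same covariance matrix. Their costs differ because of rare events.

We show that this strategy, suitably generalized, is optimal for every model with a fixed number of relevant features in an independent background. Its general form is to read one observation, list the most promising features, and check the list on fresh data. There are three results.

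1. We characterize the sample complexity of each model by the probability that one such list succeeds (Theorem 3.1). It follows that interaction, or a polylogarithmic number of passes, saves at most a polylogarithmic factor.
2. We prove that no $b$-bit summary of an observation is more informative, in average squared Hellinger distance, than a constant times this probability (Theorem 4.1). Likelihood ratios may be unbounded, and the laws may be singular.
3. We evaluate the characterization for Gaussian covariances, sparse regression, juntas and normal means (Section 3.3).

The closest earlier work is by Dagan and Shamir [6]. For a correlated Gaussian pair they prove that one pass over $n$ observations requires $nb=\tilde\Omega(d^2/\rho^2)$, provided $\rho$ is at most about $d^{-3}$. They leave the other parameter regimes open. Their argument, like the distributed data processing inequality of [5], truncates the data to make likelihood ratios bounded. At constant $\rho$, the truncated events are the ones that determine the answer. We settle this regime.

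Steinhardt, Valiant and Wager [19] relate $b$-bit protocols to statistical queries for general problems, with a loss exponential in $b$. Joshi, Misiakiewicz and Srebro [13] characterize the statistical query complexity of sparse models by an integer *leap* exponent. We find that this integer governs memory when likelihood ratios are bounded, and can fail to do so otherwise. The extractor method [10] gives strong memory bounds for Boolean problems, with sample exponents determined up to a constant factor. Multi-pass bounds for several planted structures appear in [9]. On the algorithmic side, extreme values are used to save communication in [3, 11]. The exponent $2/(1+\rho)$ also occurs in the running time of Dubiner's bucketing method [8].

Section 2 gives the model, Section 3 the algorithm and the characterization, and Section 4 the lower bound. Full proofs are in the appendices.

## 2 Problem Definition

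Let $\mu$ be a probability measure on a measurable space $\mathcal X$, and let $P$ be a probability measure on $\mathcal Y\times\mathcal X^k$. Both are known. We call the elements of $[k]$ *roles*. An unknown injection $\sigma:[k]\to[d]$ assigns them to features, where $d\ge 3k$. An observation $(Y,X)\in\mathcal Y\times\mathcal X^d$ satisfies
$$(Y,X_{\sigma(1)},\dots,X_{\sigma(k)})\sim P,$$
and its other features are i.i.d. from $\mu$, independently of these. Unsupervised problems have constant $Y$. From $n$ independent observations, the learner must output the set $\sigma([k])$ with probability at least $2/3$, for every $\sigma$.

Write $P_I$ for the marginal of $P$ on the label and the roles in $I$. A set $J\subseteq[k]\setminus I$ is *informative given $I$* if
$$P_{I\cup J}\ne P_I\otimes\mu^{J}.$$
We assume that each $\{j\}$ is informative given $[k]\setminus\{j\}$, since otherwise role $j$ is itself noise. Then $[k]\setminus I$ is informative given any $I\subsetneq[k]$.

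We use the two standard resource models, as in [6]. Both allow randomization.

- A *one-pass algorithm* keeps a $b$-bit state. The next state is an arbitrary function of the time, the current state and the current observation. The output is a function of the last state.
- In a *$b$-bit protocol*, each of $n$ players holds one observation. They write bits on a shared board, whose contents determine who writes next. Each player writes at most $b$ bits in total. The output is a function of the board.

Let $n_{\rm mem}(b)$ and $n_{\rm com}(b)$ be the smallest sufficient sample sizes. Players can pass along a memory state, so $n_{\rm com}(b)\le n_{\rm mem}(b)$. In the same way, an algorithm with $t$ passes gives a $tb$-bit protocol.

Constants $c,C$ depend only on $k$ unless stated otherwise. We set $0/0=0$ and $H^2(p,q)=\sum_u(\sqrt{p(u)}-\sqrt{q(u)})^2$.

## 3 Algorithm and Main Results

Suppose the roles in $I$ have been located. A *screening rule* sees $\sigma|_I$ and one observation, and returns a possibly random list $A\subseteq[d]$ with $|A|\le m$. For uniformly random $\sigma$, define
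$$\phi_{I,J}(m)=\sup_{\text{rules}}\Pr\big(\sigma(J)\subseteq A\big),\qquad 
\Phi(m)=\min_{I\subsetneq[k]}\ \max_{J\text{ informative given }I}\phi_{I,J}(m). \tag{1}$$
The maximum picks the easiest way to make progress, and the minimum picks the hardest stage. Since $\phi_{I,J}$ decreases as $J$ grows, the maximum is attained at an inclusion-minimal informative set.

For $k\le m\le m'$, a random $m$-subset of an $m'$-set contains any $k$ given elements with probability at least $(m/km')^k$. Therefore
$$\Phi(m)\ge\Big(\frac{m}{km'}\Big)^k\Phi(m'),\qquad \Phi(m)\ge d^{-k}. \tag{2}$$

### 3.1 Screening Algorithm

To check a list we use a *witness* for $(I,J)$. This is a role $j\in J$ together with a function
$$g(y,x)=\mathbf 1\{y\in E_0\}\,\big(\mathbf 1\{x_j\in E_j\}-\mu(E_j)\big)\prod_{l\in (I\cup J)\setminus\{j\}}\mathbf 1\{x_l\in E_l\},$$
where the sets $E_l$ are measurable. If a noise feature is placed in slot $j$, then $g$ has mean zero, whichever other features fill the remaining slots.

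If $J$ is minimal informative given $I$, then $P_{I\cup J}\neq P_{(I\cup J)\setminus\{j\}}\otimes\mu$. These measures differ on a rectangle, so some witness has nonzero mean under $P$. Complementing $E_j$ changes its sign. We say that the model has *margin* $\gamma\in(0,1]$ if every such pair $(I,J)$ has a witness of mean at least $\gamma$. Thus every model $(\mu,P)$ has a positive margin, which does not depend on $d$.

For each $I\subsetneq[k]$, fix a minimal informative $J$ with $\phi_{I,J}(m)\ge\Phi(m)$ and a witness $(j,g)$ of mean at least $\gamma$. Also fix a screening rule that succeeds with probability at least $\Phi(m)/2$ for every $\sigma$. Such a rule exists because randomly permuting the features makes the success probability independent of $\sigma$.

> **Algorithm 1 (Screening).** Set $R=\lceil 12k\cdot k!/\Phi(m)\rceil$, $T=\lceil 2\gamma^{-2}\log(12Rd^k)\rceil$ and $F=\emptyset$. Repeat the following for at most $R$ rounds.
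>
> 1. Choose uniformly a set $I\subseteq[k]$ of size $|F|$ and a bijection $\tau:I\to F$.
> 2. Read one observation. Apply the rule for $I$, with $\tau$ in place of $\sigma|_I$, to obtain a list $A$.
> 3. Read $T$ more observations. From each, store the bits $\mathbf 1\{Y\in E_0\}$ and $\mathbf 1\{X_i\in E_l\}$ for $i\in F\cup A$ and $l\in I\cup J$.
> 4. For every injective extension of $\tau$ that maps $J$ into $A$, compute the empirical mean of $g(Y,X_\tau)$. If some mean is at least $\gamma/2$, add $\tau(j)$ to $F$ for one such extension.
> 5. If $|F|=k$, return $F$.

### 3.2 Main Theorem

**Theorem 3.1.** *There are $c,C>0$, depending only on $k$, with the following property. Let $(\mu,P)$ be any model with margin $\gamma$, and put $L=C\gamma^{-2}\log d$. For every integer $b\ge 2kL$,*
$$\frac{c}{\Phi(b)}\ \le\ n_{\rm com}(b)\ \le\ n_{\rm mem}(b)\ \le\ \frac{L}{\Phi(\lfloor b/L\rfloor)}\ \le\ \frac{(2kL)^{k+1}}{\Phi(b)}.$$

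For a fixed model, both sample complexities are therefore $\tilde\Theta(1/\Phi(b))$. Here and below, a tilde hides powers of $\log d$ and constants that depend on the model.

### 3.3 Thresholds and Tails

The next lemma is enough to compute $\Phi$ in standard models. Part (a) calibrates a selection region so that its probability matches the budget, as is done for observations in [16] and for coordinates in [3].

**Lemma 3.2.** *Let $m\ge 2k$.*

*(a) Let $B(y)\subseteq\mathcal X$ be a measurable family of sets with $\mu(B(y))\le m/4d$. Then*
$$\phi_{I,J}(m)\ge\tfrac12P\big(X_j\in B(Y)\text{ for all }j\in J\big).$$

*(b) Write $z=(y,x_{[k]\setminus J})$. Suppose $P$ has density $\ell(x_J,z)$ with respect to $\mu^J\otimes\nu$, for a $\sigma$-finite measure $\nu$. If $\ell(x_J,z)\le\Lambda(z)$ for all $x_J\in G$, then*
$$\phi_{I,J}(m)\le P(X_J\notin G)+(2m/d)^{|J|}\int\Lambda\,d\nu .$$

In the corollaries, $2kL\le b\le d$, and $n^*(b)$ denotes either sample complexity.

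First take $\mu=\mathcal N(0,1)$ and $P=\mathcal N(0,\Sigma)$, with $\Sigma$ fixed and positive definite and no label. Join two roles when their covariance is nonzero. For a connected component $\mathcal C$ of this graph, let
$$\alpha_{\mathcal C}=\begin{cases}\dfrac{2}{1+\max_{j\ne l\in\mathcal C}|\Sigma_{jl}|}&\text{if }\Sigma_{jj}=1\text{ for all }j\in\mathcal C,\\[3mm] \dfrac1{\max\{1,\ \min_{j\in\mathcal C}\Sigma_{jj}\}}&\text{otherwise.}\end{cases}$$

**Corollary 3.3 (Gaussian covariances).** *We have $n^*(b)=\tilde\Theta((d/b)^{\alpha})$, where $\alpha=\max_{\mathcal C}\alpha_{\mathcal C}$. For one pair with correlation $\rho$, this gives $\alpha=2/(1+|\rho|)$. For sparse PCA, with $\Sigma=\mathrm{Id}+\theta vv^{\top}$ and $\theta>0$, it gives $\alpha=1/(1+\theta\min_jv_j^2)$.*

**Corollary 3.4 (Sparse regression).** *Let all features be i.i.d. from $\mu$, and let $Y=\sum_j\beta_jX_{\sigma(j)}+\mathcal N(0,1)$ with fixed $\beta_j\neq0$. If $\mu=\mathcal N(0,1)$, then $n^*(b)=\tilde\Theta(d/b)$. If $\mu$ has a density of order $(1+|x|)^{-1-a}$ with $a>0$, then $n^*(b)=\tilde\Theta((d/b)^{a/(a+1)})$.*

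**Corollary 3.5 (Bounded likelihood ratios).** *Let $P$ be fixed, with bounded density relative to $P_\emptyset\otimes\mu^k$. Then $n^*(b)=\tilde\Theta((d/b)^{\alpha})$, where $\alpha=\max_{I\subsetneq[k]}\min\{|J|:J\text{ informative given }I\}$.*

This covers correlated bits and juntas with finitely many labels. The exponent is the leap of [13]. The last example lets $P$ vary with $d$.

**Corollary 3.6 (Normal means).** *Let $k=1$, $\mu=\mathcal N(0,1)$ and $P=\mathcal N(\sqrt{2r\log d},1)$, with $0<r<1$. If $b=d^{\beta+o(1)}$, then $n^*(b)=d^{(\sqrt{1-\beta}-\sqrt r)_+^2+o(1)}$.*

At $\beta=0$ this matches the exponent $(1-\sqrt r)^2$ in the number of machines used in [3], and shows that interaction cannot improve it.

### 3.4 Proof of Theorem 3.1

We outline the argument here and give the details in Appendix A. The window $T$ is long enough that no noise feature passes step 4. Each round guesses the roles of $F$ correctly and lists an informative set with probability at least $\Phi(m)/(2\,k!)$. When that happens, $F$ gains a relevant feature. The algorithm stores $O(mT)$ bits and reads $O(T/\Phi(m))$ observations. The converse is the subject of the next section.

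## 4 Lower Bound

A message can be a sketch that depends weakly on all $d$ features, so it need not resemble a list. We show that it still cannot do much better than one.

Fix $I\subsetneq[k]$ and put $K=[k]\setminus I$. Choose disjoint blocks $V_1,\dots,V_k\subseteq[d]$ of size $v=\lfloor d/k\rfloor$, and write $V^U=\prod_{j\in U}V_j$. For each $i\in I$, fix a position $\sigma_0(i)\in V_i$. For $U\subseteq K$ and $e\in V^U$, let $Q_e$ be the law under which $(Y,X_{\sigma_0(I)},X_e)\sim P_{I\cup U}$ and all other features are independent noise. In particular, $Q_\emptyset$ plants only the roles in $I$.

**Theorem 4.1.** *Let $b\ge2k$ be an integer, and let $f$ be a measurable function of one observation that takes at most $2^b$ values. Write $fQ$ for its law under $Q$. For every model,*
$$\frac1{|V^K|}\sum_{e\in V^K}H^2(fQ_e,fQ_\emptyset)\ \le\ C\max_{J\text{ informative given }I}\phi_{I,J}(b).$$

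The proof (Appendix E) decomposes $Q_e-Q_\emptyset$ by inclusion–exclusion. It then symmetrizes each term, as in the theory of $U$-statistics [7], while retaining a negative quadratic offset, as in [15]. What remains is a polynomial in random signs, weighted by the posterior of the hidden positions. The following inequality, proved in Appendix D, bounds it by the posterior mass of the best list.

**Lemma 4.2.** *Let $V_1,\dots,V_r$ be disjoint finite sets. Give each $e\in V_1\times\dots\times V_r$ a weight $w_e\ge0$, and put*
$$W(m)=\max_{|A|\le m}\sum_{e\subseteq A}w_e .$$
*Let $\varepsilon_i$ be independent uniform signs, and let $\varepsilon_e=\prod_{j}\varepsilon_{e_j}$. For all real $c_e$ and all integers $q\ge r$,*
$$\Big\|\sum_ec_e\sqrt{w_e}\,\varepsilon_e\Big\|_{L^q}^2\le C_r\,W(q)\sum_ec_e^2 .$$

For unit weights, $W(q)\le q^r$, and this is the usual hypercontractive bound up to a constant.

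Combining the contributions of the players (Appendix F) gives the converse.

**Corollary 4.3.** *For every model and every $b\ge2k$, we have $n_{\rm com}(b)\ge c/\Phi(b)$. In particular, an algorithm with $t$ passes and $b$ bits of memory needs $c/\Phi(tb)$ observations.*

## 5 Conclusion

For every fixed sparse model in an independent background, the tradeoff between memory and data reduces to a question about one observation. The reduction has limits. Its constants grow quickly with $k$. The upper bound assumes a known model and depends on the margin, so the two bounds need not match when the signal vanishes polynomially with $d$. Finally, the best screening rule may be expensive to compute, although a threshold or a random list suffices in all our examples.

## References

[1] R. Adamczak and R. Latała. Tail and moment estimates for chaoses generated by symmetric random variables with logarithmically concave tails. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

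[2] I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv preprint, 2025.

[3] C. Amiraz, R. Krauthgamer and B. Nadler. Distributed sparse normal means estimation with sublinear communication. arXiv:2102.03060, 2021.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[5] M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[6] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

[7] V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[8] M. Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Trans. Inf. Theory*, 2010.

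[9] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

[10] S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

[11] U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory*, 2019.

[12] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*, 2009.

[13] N. Joshi, T. Misiakiewicz and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*, 2024.

[14] R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 2006.

[15] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[16] C. Riquelme, R. Johari and B. Zhang. Online active linear regression via thresholding. arXiv:1602.02845, 2016.

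[17] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*, 2014.

[18] J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

[19] J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.

# Appendix

## A Proof of Theorem 3.1

The first inequality is Corollary 4.3, and the second was noted in Section 2. For the third, run Algorithm 1 with $m\ge k$.

Call a test in step 4 *accurate* if its empirical mean differs from its expectation by less than $\gamma/2$. The observations of step 3 are independent of $\tau$ and $A$, and $g$ takes values in an interval of length one. By Hoeffding's inequality, a test is inaccurate with probability at most $2e^{-T\gamma^2/2}$. There are at most $Rd^k$ tests, so all are accurate with probability at least $5/6$.

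A test with a noise feature in slot $j$ has expectation zero. Hence $F\subseteq\sigma([k])$ as long as all tests have been accurate.

Consider a round that starts with $F\subsetneq\sigma([k])$. Call it *lucky* if $\tau=\sigma|_I$ and $\sigma(J)\subseteq A$. Step 1 has at most $k!$ outcomes, so the round is lucky with conditional probability at least $\Phi(m)/(2\,k!)$. In a lucky round the extension $\sigma|_{I\cup J}$ is tested, and its expectation is at least $\gamma$. So either some test is inaccurate or $F$ gains a relevant feature.

The expected number of rounds before completion or an inaccurate test is therefore at most $2k\cdot k!/\Phi(m)$. By Markov's inequality, this number exceeds $R$ with probability at most $1/6$. The algorithm succeeds with probability at least $2/3$.

By (2), $R\le Cd^k$, so $T\le C\gamma^{-2}\log d$. The state consists of $F$, $\tau$, $A$, two counters, and at most $T(1+k(m+k))$ stored bits. If the constant in $L$ is large enough, this is at most $mL$ bits, and the number of observations is $(T+1)R\le L/\Phi(m)$.

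Take $m=\lfloor b/L\rfloor$. Since $m\ge b/2L$, the last inequality of the theorem follows from (2). ∎

## B Proof of Lemma 3.2

**(a)** List all $i$ with $X_i\in B(Y)$ if there are at most $m$ of them, and otherwise list nothing. Given the label and the relevant features, the expected number of noise features in $B(Y)$ is at most $m/4$. With probability at least $1/2$ there are at most $m/2$ of them. The list then fits, because $k\le m/2$.

**(b)** Reveal $\sigma$ on all of $[k]\setminus J$, which can only help the rule. Condition on these positions and on the rule's randomness. Then $e=\sigma|_J$ is uniform over at least $(d/2)^{|J|}$ placements.

Let $x$ collect the features at unrevealed positions. Under placement $e$, the pair $(x,z)$ has density $\ell(x_e,z)$ with respect to $\mu^{d-k+|J|}\otimes\nu$. This reference measure does not depend on $e$. A list contains at most $m^{|J|}$ placements, so
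$$\sum_e\Pr\nolimits_e(e\subseteq A,\ X_e\in G)\le m^{|J|}\int\Lambda\,d\nu .$$
Average over $e$ and add $P(X_J\notin G)$. ∎

## C Proofs of Corollaries 3.3–3.6

By Theorem 3.1 it suffices to estimate $\Phi(b)$. Put $\delta=b/d$ and $\Gamma=\sqrt{2\log(4/\delta)}$. A standard Gaussian exceeds $\Gamma$ in absolute value with probability at most $\delta/4$. A random list always gives $\phi_{I,J}(b)\ge c\,\delta^{|J|}$. In this appendix, constants may depend on the model.

**Corollary 3.3.** Let $J$ be a singleton, or a pair with unit variances. Let $\lambda$ be the larger of $1$ and the top eigenvalue of $\Sigma_{JJ}$, and put $\kappa=|J|/\lambda$. We claim that, for every $I$ disjoint from $J$,
$$\phi_{I,J}(b)=\tilde\Theta(\delta^\kappa). \tag{3}$$

For the lower bound, a random list suffices if $\lambda=1$. Otherwise use Lemma 3.2(a) with $B=\{|x|>\Gamma\}$. A singleton of variance $\lambda$ lies in $B$ with probability at least $c\,\Gamma^{-1}e^{-\Gamma^2/2\lambda}$. For a pair with correlation $\rho$, take the square of side $1/\Gamma$ in $B\times B$ with corner $(\Gamma,\Gamma\operatorname{sign}\rho)$. The density on it is at least $c\,e^{-\Gamma^2/(1+|\rho|)}$. Both cases give $\tilde\Omega(\delta^\kappa)$.

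For the upper bound, use Lemma 3.2(b) with Lebesgue measure $\nu$ and
$$G=\{x:x^\top\Sigma_{JJ}^{-1}x\le2\kappa\log(1/\delta)\}.$$
Since $|J|\le2$, the chi-squared tail gives $P(X_J\notin G)\le\delta^\kappa$. On $G$,
$$\frac{dP_J}{d\mu^J}(x)\le C\exp\Big(\frac{\lambda-1}{2}\,x^\top\Sigma_{JJ}^{-1}x\Big)\le C\delta^{\kappa-|J|}.$$
Given $X_J=x\in G$, the other roles have a fixed nondegenerate Gaussian density shifted by $O(\sqrt{\log d})$. The supremum over these shifts has integral $O((\log d)^{k/2})$. Thus $\int\Lambda\,d\nu=\tilde O(\delta^{\kappa-|J|})$, which proves (3).

Now let $I\subsetneq[k]$, and choose a component $\mathcal C\not\subseteq I$.

- If $\mathcal C$ meets $I$, some role in $\mathcal C\setminus I$ is correlated with a role in $I$. It is informative by itself.
- If $\mathcal C$ misses $I$ and contains a role with variance other than $1$, that role is informative by itself.
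- Otherwise, the most strongly correlated pair in $\mathcal C$ is informative.

In each case $\kappa\le\alpha_{\mathcal C}$, so $\Phi(b)=\tilde\Omega(\delta^\alpha)$.

Conversely, let $\mathcal C$ attain $\alpha$. If all its variances equal $1$, take $I=[k]\setminus\mathcal C$. The minimal informative sets are then the correlated pairs in $\mathcal C$. Otherwise, take $I=[k]\setminus\{j\}$, where $j$ has the least variance in $\mathcal C$. In both cases (3) gives $\Phi(b)=\tilde O(\delta^\alpha)$. ∎

**Corollary 3.4.** No relevant feature is independent of $Y$, so every singleton outside $I$ is informative given $I$. Apply Lemma 3.2(b) with $I=[k]\setminus\{j\}$, $G=[-t,t]$ and $\nu=\text{Lebesgue}\otimes\mu^{k-1}$. Here $\ell$ is the standard Gaussian density at $y-\sum_l\beta_lx_l$. Its supremum over $x_j\in G$ has integral at most $C(1+t)$. Hence
$$\Phi(b)\le\mu(|x|>t)+C\delta(1+t).$$
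For Gaussian $\mu$, the choice $t=\Gamma$ gives $\tilde O(\delta)$, which a random list matches. For the heavy-tailed law, $t=\delta^{-1/(a+1)}$ gives $O(\delta^{a/(a+1)})$.

To match the latter bound, fix any $I$ and $j\notin I$. The variable $\xi=Y/\beta_j-X_j$ is independent of $X_j$. Choose $D$ with $\Pr(|\xi|\le D)\ge1/2$, and put $t=C'\delta^{-1/(a+1)}$. Let $B(y)$ be the interval of radius $D$ around $y/\beta_j$ when $|y/\beta_j|\ge t$, and empty otherwise. For large $C'$, we have $\mu(B(y))\le\delta/4$. Moreover, $X_j\in B(Y)$ whenever $|X_j|\ge t+D$ and $|\xi|\le D$. This event has probability at least $c\,t^{-a}$, so Lemma 3.2(a) finishes the proof. ∎

**Corollary 3.5.** Use Lemma 3.2(b) with $G=\mathcal X^J$, $\nu=P_\emptyset\otimes\mu^{[k]\setminus J}$ and constant $\Lambda$. Together with the random list, this gives $\phi_{I,J}(b)=\Theta(\delta^{|J|})$. Substitute into (1). ∎

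**Corollary 3.6.** Put $\theta=\sqrt{2r\log d}$. The witness with $E_1=(0,\infty)$ gives margin $1/4$ for large $d$. On $G=(-\infty,\Gamma]$, the likelihood ratio is at most $e^{\theta\Gamma-\theta^2/2}=(4/\delta)e^{-(\Gamma-\theta)^2/2}$. Lemma 3.2 gives
$$\tfrac12P(X_1>\Gamma)\le\Phi(b)\le P(X_1>\Gamma)+8e^{-(\Gamma-\theta)^2/2}.$$
Since $\Gamma^2=2(1-\beta+o(1))\log d$, both sides equal $d^{-(\sqrt{1-\beta}-\sqrt r)_+^2+o(1)}$. ∎

## D Proof of Lemma 4.2

We use tensor norms indexed by partitions, as Latała [14] does for Gaussian chaos and Adamczak and Latała [1] do for chaos with log-concave tails. The smoothing step follows Aden-Ali's PAC-Bayesian proof of the Gaussian estimate [2]. We give the whole argument because we need to retain an $\ell_\infty$ constraint.

On any finite index set, let
$$\mathcal B=\{x:\|x\|_\infty\le1,\ \|x\|_2^2\le q\}.$$
For a tensor $M$ with $s$ modes, viewed as a multilinear form, put
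$$\|M\|=\max_{x^1,\dots,x^s\in\mathcal B}M(x^1,\dots,x^s).$$
A *grouping* of $M$ partitions its modes and treats each class as a single mode, indexed by the product of the index sets. Let $N(M)$ be the largest value of $\|\cdot\|$ over all groupings.

**Lemma D.1.** *Let $M$ have $s+1\ge2$ modes, with slices $M_i$ along the last one. Put $M_\varepsilon=\sum_i\varepsilon_iM_i$. Then $\mathbb E\,N(M_\varepsilon)^q\le C_s^q\,N(M)^q$.*

*Proof.* Each grouping of $M_\varepsilon$ comes from a grouping $M'$ of $M$ that leaves the last mode alone, and $N(M')\le N(M)$. There are at most $s^s$ of these. It therefore suffices to bound $\mathbb E\|M_\varepsilon\|^q$. We may assume $M\neq0$ and rescale so that $N(M)=q$. Write $\psi=\log\cosh$.

Fix $x=(x^1,\dots,x^s)$ with every $x^l\in\mathcal B$. For $U\subseteq[s]$, let $B_{i,U}$ be the tensor obtained by contracting $M_i$ with $x^l$ for all $l\notin U$. Let $u_{i,U}$ be its Frobenius norm. We first show that
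$$\sum_i\psi(u_{i,U})\le q. \tag{4}$$

For $z\in\mathcal B$, the array $(z_iB_{i,U}/u_{i,U})_i$ belongs to $\mathcal B$ on the mode that merges $U$ with the last mode. Testing this grouping of $M$ gives
$$\sum_iz_iu_{i,U}\le N(M)=q\qquad\text{for all }z\in\mathcal B. \tag{5}$$
Take $z_i=\min(u_{i,U},1)$. If $\|z\|_2^2>q$, then $\sqrt q\,z/\|z\|_2$ lies in $\mathcal B$ and makes the left side of (5) at least $\sqrt q\,\|z\|_2>q$, a contradiction. Hence $z\in\mathcal B$. Since $\psi(u)\le u\min(u,1)$ for $u\ge0$, (5) implies (4).

Let $g=(g^1,\dots,g^s)$ be standard Gaussian. Multilinearity and orthogonality give
$$\mathbb E_gM_i(x+g)=M_i(x),\qquad \mathbb E_gM_i(x+g)^2=\sum_Uu_{i,U}^2 .$$
The function $t\mapsto\psi(\sqrt t)$ is concave and vanishes at zero, so it is subadditive. By Jensen's inequality and (4),
$$\mathbb E_g\sum_i\psi\big(M_i(x+g)\big)\le\sum_U\sum_i\psi(u_{i,U})\le2^sq. \tag{6}$$

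Define $F_\varepsilon(y)=\sum_i\big[\varepsilon_iM_i(y)-\psi(M_i(y))\big]$. Then $\mathbb E_\varepsilon e^{F_\varepsilon(y)}=1$ for every $y$. The Kullback–Leibler divergence of the law of $x+g$ from that of $g$ is at most $sq/2$. The Donsker–Varadhan inequality therefore gives
$$\mathbb E_gF_\varepsilon(x+g)\le sq/2+\log\mathbb E_ge^{F_\varepsilon(g)}.$$
By (6), the left side is at least $M_\varepsilon(x)-2^sq$. The right side does not depend on $x$. Maximize over $x$, exponentiate, and average over $\varepsilon$ to obtain
$$\mathbb E\,e^{\|M_\varepsilon\|}\le e^{(2^s+s/2)q}.$$
Finally, $(t/q)^q\le e^t$ for $t\ge0$. Thus $\mathbb E\|M_\varepsilon\|^q\le e^{(2^s+s/2)q}N(M)^q$. ∎

Now let $M$ have entries $c_e\sqrt{w_e}$. Prepend a mode of size one, which does not change $N(M)$. Apply Lemma D.1 conditionally $r$ times, once for the signs of each block. This gives
$$\Big\|\sum_ec_e\sqrt{w_e}\,\varepsilon_e\Big\|_{L^q}\le C_rN(M).$$

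It remains to bound $N(M)$. Take a partition $\mathcal P$ of $[r]$ and vectors $x^U\in\mathcal B$ for $U\in\mathcal P$. By Cauchy–Schwarz,
$$\Big(\sum_ec_e\sqrt{w_e}\prod_{U\in\mathcal P}x^U_{e_U}\Big)^2\le\Big(\sum_ec_e^2\Big)\sum_ew_e\prod_{U\in\mathcal P}(x^U_{e_U})^2 .$$
The last sum is linear in each vector of squares. Each such vector lies in the polytope $\{\pi:0\le\pi_i\le1,\ \sum_i\pi_i\le q\}$, whose vertices are indicators of sets of at most $q$ tuples. So the sum is maximized at a choice of vertices. The tuples selected by these vertices involve at most $rq$ elements in total, and hence the sum is at most $W(rq)$.

Taking a random $q$-subset, as in (2), gives $W(rq)\le r^{2r}W(q)$. ∎

## E Proof of Theorem 4.1

For $e\in V^K$, $U\subseteq K$ and a value $u$ of $f$, let $p_{e,U}(u)=Q_{e_U}(f=u)$. For nonempty $J\subseteq K$, define
$$h_{e,J}=\sum_{U\subseteq J}(-1)^{|J\setminus U|}p_{e,U},\qquad S_{e,J}=\sum_{U\subseteq J}p_{e,U}.$$
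Both depend on $e$ only through $e_J$. If $J$ is not informative given $I$, all the $p_{e,U}$ with $U\subseteq J$ coincide, so $h_{e,J}=0$.

**Step 1: reduction to one set $J$.** Fix $e$ and $u$, and drop them from the notation. Möbius inversion gives $p_U-p_\emptyset=\sum_{\emptyset\ne J\subseteq U}h_J$. Let $D=\max_U|p_U-p_\emptyset|$. Then
$$D^2\le2^k\sum_Jh_J^2,\qquad S_J\le2^k(p_\emptyset+D).$$
Put $\eta=|p_K-p_\emptyset|\le D$. We have $p_\emptyset+\eta\le2(p_\emptyset+p_K)$, and $t\mapsto t^2/(p_\emptyset+t)$ is increasing. Therefore
$$(\sqrt{p_K}-\sqrt{p_\emptyset})^2\le\frac{\eta^2}{p_K+p_\emptyset}\le\frac{2D^2}{p_\emptyset+D}\le2\cdot4^k\sum_J\frac{h_J^2}{S_J}.$$
It now suffices to prove, for each nonempty $J\subseteq K$, that
$$\sum_{e\in V^J}\sum_u\frac{h_{e,J}(u)^2}{S_{e,J}(u)}\le C\,v^{|J|}\,\phi_{I,J}(b). \tag{7}$$

**Step 2: doubling the observation.** Add a second feature vector $X'\in\mathcal X^d$. For $e\in V^J$ and $U\subseteq J$, let $\nu_{e,U}$ be the law of $(Y,X,X')$ under which
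$$\big(Y,\ X_{\sigma_0(I)},\ (X_{e_j})_{j\in U},\ (X'_{e_j})_{j\in J\setminus U}\big)\sim P_{I\cup J}$$
and all other entries are independent draws from $\mu$. Its $(Y,X)$-marginal is $Q_{e_U}$.

Let $\nu=\sum_{e,U}\nu_{e,U}$ and $\ell_{e,U}=d\nu_{e,U}/d\nu$. These densities exist for every model. Put
$$w_e=\sum_{U\subseteq J}\ell_{e,U},\qquad \Delta_e=\sum_{U\subseteq J}(-1)^{|J\setminus U|}\ell_{e,U}.$$
Then $|\Delta_e|\le w_e$. Viewing $f$ as a function of $(Y,X)$ alone, we have
$$h_{e,J}(u)=\int_{\{f=u\}}\Delta_e\,d\nu,\qquad S_{e,J}(u)=\int_{\{f=u\}}w_e\,d\nu .$$

Given signs $\varepsilon$ on $\bigcup_{j\in J}V_j$, consider the map that exchanges $X_i$ and $X_i'$ wherever $\varepsilon_i=-1$. It carries $\nu_{e,U}$ to $\nu_{e,U\triangle\{j:\,\varepsilon_{e_j}=-1\}}$, so it preserves $\nu$. Up to null sets, it leaves $w_e$ unchanged and multiplies $\Delta_e$ by $\varepsilon_e$.

**Step 3: symmetrization.** Define the numbers $a_e(u)=h_{e,J}(u)/S_{e,J}(u)$. Since $h^2/S=2ah-a^2S$, the left side of (7) equals
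$$\int\sum_e\big(2a_e(f)\Delta_e-a_e(f)^2w_e\big)\,d\nu .$$
Replace the value of $f$ by a maximum over $u$, and then apply a uniformly random exchange. This bounds the integral by
$$\int\mathbb E_\varepsilon\max_u\big(2Z_u-s_u^2\big)\,d\nu,\qquad\text{where}\quad Z_u=\sum_ea_e(u)\Delta_e\varepsilon_e,\quad s_u^2=\sum_ea_e(u)^2w_e .$$

Fix a point $(y,x,x')$. We have $2Z_u-s_u^2\le(Z_u/s_u)^2$, and $Z_u=0$ whenever $s_u=0$. Apply Lemma 4.2 with $q=b$ and $c_e=a_e(u)\Delta_e/\sqrt{w_e}$. Since $\sum_ec_e^2\le s_u^2$, it gives $\|Z_u/s_u\|_{L^b}^2\le CW(b)$. There are at most $2^b$ values of $u$, and $b\ge2$, so
$$\mathbb E_\varepsilon\max_u(Z_u/s_u)^2\le\Big(\sum_u\mathbb E_\varepsilon|Z_u/s_u|^b\Big)^{2/b}\le4CW(b).$$
Thus the left side of (7) is at most $4C\int W(b)\,d\nu$.

**Step 4: returning to lists.** For $U\subseteq J$, let $A_U(y,x,x')$ maximize $\sum_{e\subseteq A}\ell_{e,U}$ over lists of size at most $b$, with ties broken in a fixed order. Then
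$$\int W(b)\,d\nu\le\sum_{U\subseteq J}\sum_{e\in V^J}\nu_{e,U}(e\subseteq A_U).$$

Each $A_U$ yields a screening rule for the original model. Given $\sigma|_I$ and an observation, the rule builds a doubled observation as follows.

- It keeps the label and moves feature $\sigma(i)$ to position $\sigma_0(i)$ of $X$, for each $i\in I$.
- It copies block $V_j$ into $X$ for $j\in U$, and into $X'$ for $j\in J\setminus U$.
- It fills all other entries with fresh draws from $\mu$.

It then returns $A_U$. With probability at least $(v/d)^k\ge(2k)^{-k}$, a uniform $\sigma$ satisfies $\sigma(l)\in V_l$ for every $l\in[k]$. On this event $e=\sigma|_J$ is uniform on $V^J$, and given $e$ the doubled observation has law $\nu_{e,U}$. Hence
$$\sum_{e\in V^J}\nu_{e,U}(e\subseteq A_U)\le(2k)^k\,v^{|J|}\,\phi_{I,J}(b).$$
Summing over $U$ proves (7). ∎

## F Proof of Corollary 4.3

Let $I$ attain the minimum in the definition of $\Phi(b)$. Set $\sigma|_I=\sigma_0$, and draw $e=\sigma|_K$ uniformly from $V^K$. By fixing its randomness, we may assume that the protocol is deterministic and succeeds with probability at least $2/3$ under this prior. Add silent players until the number of players is a power of two.

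For a set $S$ of players, let $\Pi_S^e$ be the law of the board when the players in $S$ draw from $Q_e$ and the others from $Q_\emptyset$. The law $\Pi_\emptyset$ does not depend on $e$. We use Jayram's inequality [12], as in [5]:
$$H^2(\Pi^e_{\rm all},\Pi_\emptyset)\le4\sum_tH^2(\Pi^e_{\{t\}},\Pi_\emptyset). \tag{8}$$

We include its proof. The inputs that produce a given board form a product set. Hence $\Pi_S^e\,\Pi_{S'}^e=\Pi_\emptyset\,\Pi^e_{S\cup S'}$ pointwise for disjoint $S,S'$, which is the cut-and-paste property of [4]. With $\xi_S=\sqrt{\Pi_S^e}-\sqrt{\Pi_\emptyset}$, it gives $\|\xi_{S\cup S'}\|_2=\|\xi_S-\xi_{S'}\|_2$.

Suppose the players are partitioned into $N=2^l$ classes. Summing over unordered pairs of classes,
$$\sum_{\{S,S'\}}\|\xi_S-\xi_{S'}\|_2^2\le N\sum_S\|\xi_S\|_2^2 .$$
A random perfect matching contains each pair with probability $1/(N-1)$. So merging the classes along some matching multiplies $\sum_S\|\xi_S\|_2^2$ by at most $N/(N-1)$. Start from singletons and repeat. Since $\prod_{l\ge1}(1-2^{-l})^{-1}<4$, this proves (8).

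Fix a player $t$, and condition on the observations of the others, which are drawn from $Q_\emptyset$. The board is then a function of player $t$'s observation. This function does not depend on $e$ and takes at most $2^b$ values. By convexity of $H^2$ and Theorem 4.1,
$$\mathbb E_eH^2(\Pi^e_{\{t\}},\Pi_\emptyset)\le C\Phi(b).$$
Silent players contribute zero. Total variation is at most $H$, so (8) gives
$$\mathbb E_e\,\mathrm{TV}(\Pi^e_{\rm all},\Pi_\emptyset)\le\sqrt{4Cn\Phi(b)} .$$

Under $\Pi_\emptyset$ the output is independent of $e$. Different values of $e$ give different sets of relevant features, so this output is correct with probability at most $1/v\le1/3$. Therefore $2/3\le1/3+\sqrt{4Cn\Phi(b)}$, and $n\ge1/(36\,C\,\Phi(b))$. ∎
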